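\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sumi}{\sum_{i,\: i\to j}}
\newcommand{\sumh}{\sum_{i\in H,\: i\to j}}
\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}

\begin{document}

\title{Iterative Filtering against Coalitions of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ raters who evaluate $m$ items along an arbitrary sparsity pattern. An unknown coalition of $b$ raters cheats, and it may outnumber the honest raters overall and on any set of items. We give a polynomial-time iterative filter, whose exact iteration has a unique limit, and bound its total error on the items that keep an honest majority. The filter is not told which items these are. Suppose that the pattern is fixed in advance, that every item has at least logarithmically many evaluations, and that honest evaluations are independent, unbiased and in $[0,1]$. If item $j$ has true value $\rho_j$, has $n_j$ evaluations and has an honest lead of $\mu_j$ raters, then with high probability the reputations $r_j$ satisfy
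$$\sum_{j:\,\mu_j>0}\frac{\mu_j^2}{n_j}(r_j-\rho_j)^2=O(b+m+\log n).$$
Up to logarithmic factors, this extends to correlated errors of known bounded covariance and, for independent errors, to coalitions that choose their items after seeing the honest evaluations. The order $b+m$ is necessary when all raters evaluate equally many items and a constant fraction of them cheat. No average with one weight per rater achieves the bound.
\end{abstract}

\maketitle

\section{Introduction}

Marketplaces and opinion sites publish reputations computed from the evaluations of their users. Most items are seen by a tiny part of the users, and accounts are cheap. A coalition of cheaters will therefore hold the majority on some items, and we say that it has \emph{captured} them. Nothing in the data shows which items are captured. The harm may also spread. On a captured item it is the honest raters who look like outliers, and a system that distrusts them there will distrust them elsewhere. This leads to two questions:

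\medskip
\noindent\textit{- How accurate can the reputations of the remaining items be?}\\
\textit{- Can this accuracy be reached by a filter that has a unique solution?}
\medskip

Iterative filtering, in the form of Laureti et al.~\cite{Laureti}, alternates between averaging the evaluations and reweighting the raters according to their distance from the averages. De Kerchove and Van Dooren~\cite{KVD,KVD2} extended it to sparse patterns and chose the weights with a view to a unique limit. They tested robustness by experiment, and singled out as a further threat the cheaters who earn trust on some items in order to spend it on others. Collusion attacks on such filters are studied in~\cite{Rezvani}. One may instead treat every item separately, but then a fraction $\varepsilon$ of cheaters can shift every reputation by order $\varepsilon$. Their total damage is then proportional to the number of items they evaluate.

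High-dimensional robust statistics~\cite{DKKLMS,LRV} removes this dependence when everybody evaluates everything. For sparse patterns, the closest result we know is that of Hu and Reingold~\cite{HR}. Under bounded covariance they obtain squared error $O((b+m\log m)/\min_j n_j)$, where $b$ is the number of cheaters, $m$ the number of items and $n_j$ the number of evaluations of item $j$. They need the \emph{whole} coalition to be smaller than a constant fraction of $\min_j n_j$. On a site with a million raters and a hundred evaluations per item, this allows fewer than fifty cheaters. In~\cite{MO} the cheaters are limited in every neighborhood of a sufficiently connected graph. In~\cite{SVC} they may be a majority, but the system assigns the items at random and has some trusted evaluations of its own. In~\cite{Allouah} captured items are allowed, and the guarantee bounds the influence of one voter on each item.

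We put no limit on the size of the coalition or on its share of any item. Our main result, Theorem~\ref{thm_main}, is deterministic. It says that one reputation vector is close, simultaneously, to the opinion of \emph{every} group of raters that is coherent in a spectral sense, on the items where that group is the majority. Theorem~\ref{thm_random} applies this to random honest raters. As an example, let every item have $D$ evaluations and every rater give $k$, on a pattern fixed in advance, with $D$ and $m$ at least logarithmic in $n+m$. Let the honest evaluations be independent, unbiased and in $[0,1]$. Then, with high probability, the squared errors of the items that are at least $51\%$ honest add up to
$$O\big(m\,(1/D+1/k)\big),$$
whatever the coalition does. The first term is the sampling error. The second is the effect of the cheaters, and it decreases as raters evaluate more items.

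The method borrows from several sources. Semidefinite relaxations that compare two overlapping sets of samples come from~\cite{HL,KSS}. Giving each data point its own estimate appears in~\cite{CSV}. Spreading the relaxation over all candidate solutions, and rounding it by conditional expectations, come from list-decodable learning~\cite{KKK,RY}. Our objective is the logarithmic welfare of Nash~\cite{Nash}, whose optimality condition is known as proportional fairness~\cite{Kelly}. What we add is that this condition pays exactly for conditioning on each rater, and that a positivity constraint inside each item turns the resulting global bound into a bound for medians. Each of our steps solves a semidefinite program, so the methods of~\cite{KVD,HR} are much faster. The bound of~\cite{HR} is also sharper for small coalitions when the errors are sub-Gaussian with known isotropic covariance.

Section~\ref{sec_method} presents the model and the algorithm, and proves convergence. Section~\ref{sec_robust} proves the error bounds, gives lower bounds, and shows that the usual weighted averages fail. Section~\ref{sec_conc} lists what remains open.

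\section{The iterative method}\label{sec_method}

We use the following notation. Every item has at least one evaluation.

\medskip
\begin{center}
\begin{tabular}{|r||l|}
\hline
Notation & Definition\\
\hline
$n$, $m$, $N$ & numbers of raters, items and evaluations\\
$i\to j$ & rater $i$ evaluates item $j$\\
$E_{ij}$ & the evaluation, a real number\\
$n_j$ & number of raters of item $j$\\
$\kappa_i$ & $\sum_{j,\:i\to j}1/n_j$, so that $\sum_i\kappa_i=m$\\
\hline
$a_i$, $\theta$ & positive parameters of the method\\
$a(S)$, $\alpha$, $a_{\min}$ & $\sum_{i\in S}a_i$, \ $\sum_i a_i$, \ $\min_i a_i$\\
\hline
$t_i$ & trust of rater $i$\\
$F_{ij}$ & corrected evaluation\\
$r_j$ & reputation of item $j$\\
\hline
\end{tabular}
\end{center}

\subsection{The model}\label{sec_model}

The items have unknown values $\rho\in\R^m$, and the pattern $i\to j$ is arbitrary but fixed. Each rater draws, independently of the other raters, sincere evaluations $E^0_{ij}$ with means $\rho_j$. An adversary sees all of them, selects any set $B$ of raters and overwrites their evaluations. We observe the resulting matrix $E$. We write $b=|B|$ and let $H$ be the complement of $B$.

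The \emph{honest margin} of item $j$ and the \emph{loss} of a reputation vector are
\begin{equation}\label{eq_loss}
\mu_j=\max\big\{0,\ n_j-2\,|\{i\in B: i\to j\}|\big\},
\qquad
\Loss(r)=\sum_{j=1}^m\frac{\mu_j^2}{n_j}(r_j-\rho_j)^2 .
\end{equation}
Captured items have weight zero. An item with honest share $1/2+\gamma$ has weight $4\gamma^2n_j$. When nobody cheats and the variances are of order one, the plain average has expected loss of order $m$. The difficulty is that the weights in~\eqref{eq_loss} depend on the unknown set $B$.

\subsection{The trust vector}

We first say which groups of raters could be the honest ones. Let $H$ be any set of raters, let $B$ be its complement and let $\rho\in\R^m$. The pair $(H,\rho)$ is an \emph{opinion trend} if
\begin{align}
\sum_j\frac1{n_j}\Big(\sumh c_i(E_{ij}-\rho_j)\Big)^2&\le\sum_{i\in H}a_ic_i^2\quad\text{for all }c\in\R^n,\tag{T1}\\
\sum_j\frac1{n_j}\Big(\sumh (E_{ij}-\rho_j)\Big)^2&\le\theta+2a(B).\tag{T2}
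\end{align}
The first condition says that the deviations from $\rho$ are not coordinated, and the second that they nearly cancel. Formula~\eqref{eq_loss} defines margins and a loss for every trend.

A matrix can have exponentially many trends, so we work with a convex relaxation. A \emph{state} is the Gram matrix $X$ of a unit vector $w_0$, one vector $w_i$ per rater and one vector $y_{ij}$ per evaluation. With $t_i=\ip{w_i}{w_0}$, these vectors must satisfy
\begin{align}
&|w_i|^2\le t_i\quad\text{for every rater }i,\tag{S1}\\
&\sum_j\frac1{n_j}\Big|\sumi c_iy_{ij}\Big|^2\le\sum_i a_it_ic_i^2\quad\text{for all }c\in\R^n,\tag{S2}\\
&\sum_j\frac1{n_j}\Big|\sumi y_{ij}\Big|^2\le\theta+2\sum_ia_i(1-t_i),\tag{S3}\\
&\big\langle (E_{ij}-x)w_i-y_{ij},\ (E_{i'j}-x)w_{i'}-y_{i'j}\big\rangle\ge0.\tag{S4}
\end{align}
Condition (S4) is imposed for every item $j$, every two distinct raters $i,i'$ of $j$ and every $x\in\R$. For given $j,i,i'$ it asks that a quadratic polynomial in $x$ be nonnegative, which is a $2\times2$ linear matrix inequality in $X$. Condition (S2) is an $n\times n$ linear matrix inequality. The set $\K$ of states is thus the feasible set of a semidefinite program of polynomial size.

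Every trend gives a state in dimension one:
\begin{equation}\label{eq_pure}
w_0=1,\qquad w_i=\mathbf 1_{i\in H},\qquad y_{ij}=w_i(E_{ij}-\rho_j).
\end{equation}
Indeed (S2) and (S3) become (T1) and (T2), and the product in (S4) equals $w_iw_{i'}(\rho_j-x)^2$.

Put $v_{ij}=\ip{y_{ij}}{w_0}$, and for such arrays write $\ip{v}{v'}=\sum_{i\to j}v_{ij}v'_{ij}/n_j$ and $\|v\|^2=\ip vv$. By (S1) we have $t_i^2\le|w_i|^2\le t_i$. By (S2) with $c$ a coordinate vector we have $\sum_j|y_{ij}|^2/n_j\le a_it_i$. Hence $\K$ is compact, and every state satisfies
\begin{equation}\label{eq_range}
0\le t_i\le1,\qquad \|v\|^2\le\alpha .
\end{equation}

The \emph{trust vector} is the vector $t$ of a state that maximizes the concave function
$$
\psi(X)=\sum_{i=1}^n a_i\log t_i-\frac{\theta}{\alpha}\|v\|^2 .
$$
For a state with $t>0$, the corrected evaluations and the reputations are
\begin{equation}\label{eq_r}
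F_{ij}=E_{ij}-\frac{v_{ij}}{t_i},\qquad r_j=\operatorname{median}\,(F_{ij})_{i,\:i\to j},
\end{equation}
where we take the lower median if $n_j$ is even.

\subsection{The algorithm}

The derivative of $\psi$ at $X$ in the direction $X'-X$ is
$$
\ell_X(X')=\sum_i a_i\Big(\frac{t_i'}{t_i}-1\Big)-\frac{2\theta}{\alpha}\ip{v}{v'-v}.
$$
We call $\max_{X'\in\K}\ell_X(X')$ the \emph{gap} of $X$. Since $2\ip{v}{v'-v}\le\|v'\|^2/2\le\alpha/2$, we have
\begin{equation}\label{eq_deriv}
\sum_i a_i\Big(\frac{t_i'}{t_i}-1\Big)\le\ell_X(X')+\frac\theta2 .
\end{equation}
Let $M(g)=(g+2\alpha+\theta)^2/a_{\min}+4\theta$. The algorithm \texttt{Filter}$(E,a,\theta)$ has four steps.

\begin{itemize}
\item[\textbf{(i)}] Each single rater, with his own evaluations as $\rho$, is a trend. Let $X$ be the average of these $n$ states, so that $t_i=1/n$ and $v=0$.
\item[\textbf{(ii)}] Find a state $X'$ that maximizes $\ell_X$ up to an additive error $\theta/4$, and set $g=\ell_X(X')$.
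\item[\textbf{(iii)}] If $g>\theta/4$, replace $X$ by $X+\frac{g}{2M(g)}(X'-X)$ and return to \textbf{(ii)}.
\item[\textbf{(iv)}] Output $t$, together with $F$ and $r$ from~\eqref{eq_r}.
\end{itemize}

\subsection{Interpretation of the solution}

Suppose that $X$ is the average of the states~\eqref{eq_pure} over a random trend $(H,\rho)$. Then
$$
t_i=\Pr(i\in H),\qquad F_{ij}=\Ex[\rho_j\mid i\in H].
$$
So $F_{ij}$ is the value of item $j$ under the hypothesis that rater $i$ is honest. Each item then holds a vote among the corrected evaluations of its own raters. Every rater keeps a full vote, even one whose trust is small. This is why discrediting the honest raters on captured items does not silence them elsewhere.

Step (ii) looks for the trend that best accounts for the raters who are currently distrusted, since rater $i$ has weight $a_i/t_i$ in $\ell_X$. The logarithm in $\psi$ thus prevents any trend from being neglected. It takes the place of the Frobenius norm of the trust matrix, which is maximized in~\cite{KVD}. The quadratic term only serves to make $F$ unique.

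\subsection{Properties of convergence}

The iteration is a Frank--Wolfe method, and the step estimate below is of the kind known for logarithmic objectives~\cite{ZF}.

\begin{thm}\label{thm_conv}
For every rating matrix and all positive $a_i$ and $\theta$, the following hold.
\begin{enumerate}
\item The function $\psi$ attains its maximum on $\K$. All maximizers have gap zero and give the same $t^*>0$, $F^*$ and $r^*$.
\item If step \textup{(ii)} is solved exactly and the update in step \textup{(iii)} is always made, then $(t,F,r)$ converges to $(t^*,F^*,r^*)$ from every initial state with $t>0$.
\item As stated, \texttt{Filter} stops at a state of gap at most $\theta/2$, after at most $320\,(\alpha/a_{\min})(1+\alpha/\theta)^2\log n$ updates. For rational data it can be implemented in time polynomial in the input length, $\alpha/a_{\min}$ and $\alpha/\theta$.
\end{enumerate}
\end{thm}

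\begin{proof}
The function $\psi:\K\to[-\infty,0]$ is continuous, and it equals $-\alpha\log n$ at the state of step (i). It is a strictly concave function of $(t,v)$, which depends linearly on $X$. This proves (1).

Consider one update, and let $s_i=t_i'/t_i-1\ge-1$. By~\eqref{eq_deriv},
$$\sum_i a_i|s_i|\le\sum_i a_is_i+2\alpha\le g+2\alpha+\theta,$$
so $\sum_i a_is_i^2\le(g+2\alpha+\theta)^2/a_{\min}$. Also $(\theta/\alpha)\|v'-v\|^2\le4\theta$ by~\eqref{eq_range}. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, we get
$$
\psi\big(X+\lambda(X'-X)\big)\ge\psi(X)+\lambda g-\lambda^2M(g)\qquad(0\le\lambda\le1/2).
$$
The step $\lambda=g/(2M(g))$ is at most $1/2$. It therefore keeps $t>0$, and it increases $\psi$ by at least $g^2/(4M(g))$, which is an increasing function of $g\ge0$.

In the exact iteration $g$ is the gap. The gains are summable, so the gap tends to zero. By concavity $\max\psi-\psi(X)$ is at most the gap, so every limit point is a maximizer. Hence $(t,v)$ converges, and so do $F$ and $r$. This proves (2).

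For (3), note that $M(\theta/4)\le5(\alpha+\theta)^2/a_{\min}$. Each update thus gains at least $a_{\min}\theta^2/(320(\alpha+\theta)^2)$, while the total gain is at most $\alpha\log n$. At the stop, the gap is at most $g+\theta/4\le\theta/2$.

Step (ii) takes polynomial time by the ellipsoid method~\cite{GLS}, provided the bounded set $\K$ has a strictly feasible rational point of polynomial length. To construct one, let $\xi_i$ and $\zeta_j$ be independent and uniform on $[0,1]$. Take the Gram matrix in $L^2$ of $w_0=1$, $w_i=\eta\xi_i$ and $y_{ij}=w_i(E_{ij}-\zeta_j)$. These functions are linearly independent, and the polynomial in (S4) is $\frac{\eta^2}4\big((x-\frac12)^2+\frac1{12}\big)$. The left sides of (S1)--(S3) are of order $\eta^2$, and the right sides are of order at least $\eta$. A small $\eta$ of polynomial length therefore works. Finally, we round the coefficients of $\ell_X$ within the tolerance of step (ii), and round $\lambda$ down to a power of two. This keeps all numbers of polynomial length and changes the gains by a constant factor.
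\end{proof}

\section{Robustness}\label{sec_robust}

\subsection{Robustness against arbitrary coalitions}

The next theorem involves no probability. The algorithm does not see $(H,\rho)$, so a single output satisfies the bounds for all trends at once.

\begin{thm}\label{thm_main}
Let $t,F,r$ come from a state with $t>0$ and gap at most $\theta/2$, such as a maximizer of $\psi$ or the output of \texttt{Filter}. Let $(H,\rho)$ be any opinion trend, let $B$ be the complement of $H$, and put $\beta=a(B)+\theta$. Then
\begin{align}
\sum_{i\in H}a_i\Big(\frac1{t_i}-1\Big)&\le\beta,\label{eq_trust}\\
\sum_j\frac1{n_j}\Big(\sumh|F_{ij}-\rho_j|\Big)^2&\le34\,\beta,\label{eq_F}\\
\sum_j\frac{\mu_j^2}{n_j}(r_j-\rho_j)^2&\le136\,\beta.\label{eq_main}
\end{align}
\end{thm}

\begin{proof}
\emph{The trust.} Apply~\eqref{eq_deriv} with $X'$ the state~\eqref{eq_pure} of the trend. This gives $\sum_{i\in H}a_i/t_i-\alpha\le\theta$, which is~\eqref{eq_trust}.

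\emph{The corrected evaluations.} Write $R_{ij}=E_{ij}-\rho_j$ and define the vectors
$$
u_{ij}=\frac{R_{ij}w_i-y_{ij}}{t_i},\qquad U_j=\sumh u_{ij}.
$$
We have $\ip{u_{ij}}{w_0}=F_{ij}-\rho_j$. By (S4) with $x=\rho_j$, the vectors $u_{ij}$ of one item have nonnegative inner products. Changing the signs of some of them therefore cannot increase the norm of their sum. With $\epsilon_{ij}=\pm1$ the sign of $F_{ij}-\rho_j$, we obtain
\begin{equation}\label{eq_sign}
\sumh|F_{ij}-\rho_j|=\Big\langle\sumh\epsilon_{ij}u_{ij},\,w_0\Big\rangle\le|U_j| .
\end{equation}

Now set $c_i=1/t_i-1$ for $i\in H$ and $c_i=-1$ for $i\in B$. Then
$$
U_j=\sumh R_{ij}\Big(\frac{w_i}{t_i}-w_0\Big)+\Big(\sumh R_{ij}\Big)w_0-\sumi c_iy_{ij}-\sumi y_{ij}.
$$
For each of the four terms $f_j$ on the right we bound $\sum_j|f_j|^2/n_j$.

For the first term, apply (T1) to each coordinate of the vectors $w_i/t_i-w_0$ and add the results. By (S1) and~\eqref{eq_trust}, this gives at most
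$$
\sum_{i\in H}a_i\Big|\frac{w_i}{t_i}-w_0\Big|^2=\sum_{i\in H}a_i\Big(\frac{|w_i|^2}{t_i^2}-1\Big)\le\sum_{i\in H}a_i\Big(\frac1{t_i}-1\Big)\le\beta .
$$
The second term gives at most $\theta+2a(B)\le2\beta$, by (T2). By (S2) and~\eqref{eq_trust}, the third gives at most
$$
\sum_{i\in H}a_i\frac{(1-t_i)^2}{t_i}+\sum_{i\in B}a_it_i\le\beta+a(B)\le2\beta .
$$
For the fourth we use $1-t_i\le1/t_i-1$ on $H$ and $1-t_i\le1$ on $B$. Then (S3) gives at most $\theta+2\beta+2a(B)\le4\beta$. The triangle inequality yields
$$\sum_j\frac{|U_j|^2}{n_j}\le(1+\sqrt2+\sqrt2+2)^2\beta\le34\beta .$$
Together with~\eqref{eq_sign}, this proves~\eqref{eq_F}.

\emph{The reputations.} Suppose that $r_j\ge\rho_j$, the other case being symmetric. At least $n_j/2$ raters of $j$ have $F_{ij}\ge r_j$, and at least $\mu_j/2$ of them are in $H$. Hence
$$\frac{\mu_j}2\,|r_j-\rho_j|\le\sumh|F_{ij}-\rho_j|,$$
and~\eqref{eq_main} follows from~\eqref{eq_F}.
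\end{proof}

Inequality~\eqref{eq_trust} limits the trust that a coalition can take away from the honest raters to its own weight plus $\theta$. Inequality~\eqref{eq_F} also covers the items on which $H$ is a minority. When the raters split into several schools of opinion, each of which is a trend, the members of each school find that school's values in their corrected evaluations, up to the error in~\eqref{eq_F}. It was suggested in~\cite{KVD} that several fixed points might reflect several opinion trends. Here one solution contains all of them.

\subsection{Robustness with random honest raters}

It remains to choose the parameters so that the honest raters form a trend. Fix $0<p<1$ and let $L=\lceil\log(2(n+m)/p)\rceil$. The letters $C$ and $C_0$ denote absolute constants.

\begin{thm}\label{thm_random}
In the model of Section~\ref{sec_model}, let $r$ be the output of \texttt{Filter} or the limit $r^*$. Each of the following bounds holds with probability at least $1-p$, simultaneously for all actions of the adversary.
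\begin{itemize}
\item[(a)] Let the sincere evaluations be independent and in $[0,1]$, and let all $n_j\ge L$. With $a_i=4C_0^2(1+\kappa_i)$ and $\theta=2(m+L)$,
$$\Loss(r)\le C(b+m+L).$$
\item[(b)] Let the sincere evaluations of each rater be real with covariance matrix at most $\sigma^2I$, let all $n_j\ge L$, and choose $\tau\ge\sigma>0$. Call rater $i$ \emph{erratic} if
$$\sum_{j,\:i\to j}\frac{(E^0_{ij}-\rho_j)^2}{n_j}>\frac{\sigma^2}L+\tau^2\kappa_i,$$
and count the erratic raters as members of $B$, both in $b$ and in the margins. With $a_i=4(\sigma^2+\tau^2L\kappa_i)$ and $\theta=32\tau^2mL$,
$$\Loss(r)\le C(\sigma^2b+\tau^2mL).$$
\item[(c)] Let the sincere evaluations be independent and in $[0,1]$. After seeing them, the adversary may also create new raters, who belong to $B$, and let the members of $B$ evaluate further items. Compute $n,n_j,\kappa_i,L$ from the final pattern. With $a_i=64L^4(1+\kappa_i)$ and $\theta=2(m+L)$,
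$$\Loss(r)\le CL^4(b+m).$$
\end{itemize}
\end{thm}

In case (b) nobody is erratic if the evaluations lie in $[0,1]$ and $\tau\ge1$. In general, the proof shows that a rater is erratic with probability at most $\sigma^2/\tau^2$, and that the expected number of erratic raters is at most $mL$. No parameter requires knowledge of $B$ or $b$. By Theorem~\ref{thm_conv} the running time is polynomial in the input length and $L$, and in case (b) also in $\tau/\sigma$. For evaluations in $[0,1]$, items with fewer than $L$ evaluations can be set aside at a cost of at most $L$ each in the loss.

\begin{proof}
We use three known inequalities.
\begin{itemize}
\item[(I1)] Let an $n\times m$ matrix have independent centered entries bounded by $K$, whose variances add up to at most $V$ in each row and each column. Its norm exceeds $C_0(\sqrt V+K\sqrt u)$ with probability at most $(n+m)e^{-u}$. This is \cite[Corollary 3.12 and Remark 3.13]{BvH}, applied to the symmetric dilation.
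\item[(I2)] Let independent positive semidefinite $m\times m$ matrices have norms at most $K$ and expected sum at most $I$. Their sum has norm above $4$ with probability at most $m(e/4)^{4/K}\le me^{-1/K}$ \cite[Theorem 1.1]{Tropp}.
\item[(I3)] Let independent centered vectors of $\R^m$ have norms at most $K$ and expected squared norms that add up to at most $V$. Their sum has norm above $u$ with probability at most $(m+1)\exp\big(-\frac{u^2/2}{V+Ku/3}\big)$ \cite[Theorem 1.6]{Tropp}.
\end{itemize}

Let $Z_{ij}=E^0_{ij}-\rho_j$ on the initial pattern and $Z_{ij}=0$ elsewhere. In case (b), set the rows of the erratic raters to zero as well. It is enough to prove
\begin{align}
\sum_j\frac1{n_j}\Big(\sum_ic_iZ_{ij}\Big)^2&\le\sum_ia_ic_i^2\quad\text{for all }c,\label{eq_Z1}\\
\sum_j\frac1{n_j}\Big(\sum_iZ_{ij}\Big)^2&\le\theta/2.\label{eq_Z2}
\end{align}
Indeed, (T1) is~\eqref{eq_Z1} for $c$ supported on $H$. For (T2), write the sum over $H$ as the sum over all raters minus the sum over $B$, and use~\eqref{eq_Z2} and~\eqref{eq_Z1} with $c=\mathbf 1_B$. So $(H,\rho)$ is a trend for every choice of $B$. Theorem~\ref{thm_main} and $\sum_i\kappa_i=m$ then give the stated bounds.

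\emph{Case} (a). The matrix with entries $Z_{ij}/\sqrt{n_j(1+\kappa_i)}$ satisfies (I1) with $V=1$ and $K=1/\sqrt L$. Taking $u=L$ gives~\eqref{eq_Z1} except with probability $p/2$.

The variables $\xi_j=\sum_iZ_{ij}/\sqrt{n_j}$ are independent, and $\Ex e^{s\xi_j}\le e^{s^2/8}$ by Hoeffding's lemma. Averaging over a centered Gaussian $s$ of variance $2$ gives $\Ex e^{\xi_j^2}\le\sqrt2$. By Markov's inequality, $\sum_j\xi_j^2\le m+L$ except with probability $e^{-L}\le p/4$. This is~\eqref{eq_Z2}.

\emph{Case} (b). Let $x_i\in\R^m$ have entries $(E^0_{ij}-\rho_j)/\sqrt{n_j}$ for $i\to j$ and zero elsewhere. Then
$$\sum_i\Ex\,x_ix_i^T\preceq\sigma^2I,\qquad \Ex|x_i|^2\le\sigma^2\kappa_i .$$
By Markov's inequality, rater $i$ is erratic with probability $\pi_i\le\min(\sigma^2/\tau^2,L\kappa_i)$. Let $\tilde x_i=0$ if $i$ is erratic and $\tilde x_i=x_i$ otherwise, so that $|\tilde x_i|^2\le a_i/(4L)$. Applying (I2) to the matrices $4\tilde x_i\tilde x_i^T/a_i$ gives~\eqref{eq_Z1} except with probability $me^{-L}$.

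Since $x_i$ is centered, the Cauchy--Schwarz inequality gives, for every unit vector $z$,
$$
\Big|\sum_i\Ex\ip z{\tilde x_i}\Big|=\Big|\sum_i\Ex\ip z{x_i-\tilde x_i}\Big|\le\sigma\Big(\sum_i\pi_i\Big)^{1/2}\le\sigma\sqrt{mL}.
$$
Because $\kappa_i\le m/L$, the vectors $\tilde x_i-\Ex\tilde x_i$ satisfy (I3) with $K=3\tau\sqrt{m/L}$ and $V=\tau^2m$. Taking $u=3\tau\sqrt{mL}$, we find $|\sum_i\tilde x_i|\le4\tau\sqrt{mL}$ except with probability $(m+1)e^{-L}$. This is~\eqref{eq_Z2}, and $(2m+1)e^{-L}\le p$.

\emph{Case} (c). The adversary can only increase $n_j$ and $L$. So~\eqref{eq_Z2} follows from the argument of case (a) on the initial pattern, which did not use $n_j\ge L$ for this inequality.

Let $L_0\le L$ be the initial value of $L$. Let $x$ and $y$ be vectors with entries in $\{0,\pm1\}$, indexed by the initial raters and by the items, with supports $S$ and $J$. Let $N(S,J)$ be the number of initial evaluations from $S$ to $J$, and put $q=|S|+|J|$. By Hoeffding's inequality,
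\begin{equation}\label{eq_disc}
x^TZy\le\sqrt{L_0\,N(S,J)\,(|S|+|J|)}
\end{equation}
fails with probability at most $e^{-2L_0q}$. There are at most $(pe^{L_0})^q$ pairs with a given $q$. So~\eqref{eq_disc} holds for all pairs except with probability $\sum_{q\ge1}(p/4)^q\le p/3$. It then also holds when $S$ contains new raters, whose rows in $Z$ vanish.

Divide the items into at most $2L$ classes according to $\lfloor\log_2n_j\rfloor$, and put $\omega_i=1+\kappa_i$. If $J$ lies in class $l$, then $N(S,J)\le2^{l+1}\sum_S\kappa_i$ and $|J|\le2^{-l}\sum_Jn_j$. Also $N(S,J)\le\sum_Jn_j$. Therefore
\begin{equation}\label{eq_disc2}
x^TZy\le\Big(2L\sum_{i\in S}\omega_i\sum_{j\in J}n_j\Big)^{1/2}.
\end{equation}
Let $\sum_i\omega_ic_i^2=1$, so that all $|c_i|\le1$. Write $c=\int_0^1x^s\,ds$, where $x^s$ carries the signs of $c$ on $S_s=\{i:|c_i|>s\}$ and is zero elsewhere. Let $W=\sum_i\omega_i$. We split the following integral at $W^{-1/2}$, and apply Cauchy--Schwarz with $\int_0^12s\sum_{S_s}\omega_i\,ds=1$:
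$$
\int_0^1\Big(\sum_{i\in S_s}\omega_i\Big)^{1/2}ds\le1+\tfrac12\sqrt{\log W}\le2\sqrt L .
$$
The same bound holds for a vector $z$ on one class with $\sum_jn_jz_j^2=1$, because $\log N\le2L$. Integrating~\eqref{eq_disc2} gives $c^TZz\le4L\sqrt{2L}$. Each class thus contributes at most $32L^3$ to the left side of~\eqref{eq_Z1}, which proves~\eqref{eq_Z1}.
\end{proof}

\subsection{Limits of robustness}

The following lower bounds use standard arguments, and they hold on every pattern.

\begin{thm}\label{thm_lower}
Fix a pattern in which each rater evaluates at most $k$ items, and let $0<\varepsilon\le1/4$. For every method there are independent sincere evaluations in $[0,1]$, and an adversary with $\Ex b\le\varepsilon n$, such that
$$\Ex\,\Loss(r)\ge\max\Big\{\frac m{18},\ \frac{\varepsilon^2N}{32k}\Big\}.$$
If $\varepsilon\ge1/k$ and the evaluations of one rater may be correlated, with covariance at most $I$, the second term can be replaced by $\varepsilon N/(16k)$.
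\end{thm}

\begin{proof}
Take no cheaters, independent uniform values $\rho_j$ and Bernoulli evaluations. The Bayes risk for $\rho_j$ is $1/(6(n_j+2))\ge1/(18n_j)$, which gives the first term.

For the second term, take two laws $P_i$ and $Q_i$ for each rater, at total variation distance at most $\varepsilon$, whose means differ by $\Delta$ on every item. In a first scenario the raters follow the $P_i$ and nobody cheats. In a second they follow the $Q_i$, and the adversary uses a maximal coupling to turn them into the $P_i$, corrupting each rater with probability at most $\varepsilon$. We may then realize both scenarios with the same observed matrix. In the second one $\Ex\mu_j\ge n_j/2$, and in the first one the margins equal $n_j$. The two expected losses therefore add up to at least
$$\sum_j\frac{\Ex\mu_j^2}{n_j}\cdot\frac{\Delta^2}2\ge\frac{N\Delta^2}8,$$
so one of them is at least $N\Delta^2/16$.

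In the independent case, use Bernoulli evaluations with means $1/2$ and $1/2+\Delta$, where $\Delta=\varepsilon/\sqrt{2k}$. The relative entropy of $Q_i$ with respect to $P_i$ is at most $4k\Delta^2$, so Pinsker's inequality gives the required distance. In the correlated case, let $P_i$ give only zeros. Let $Q_i$ give $1/\sqrt{\varepsilon k}$ to all its items with probability $\varepsilon$, and zeros otherwise. Its covariance is at most $I$, and $\Delta^2=\varepsilon/k$.
\end{proof}

To compare with Theorem~\ref{thm_random}, take $p=1/n$ and project $r$ onto $[0,1]^m$. The failure event then adds at most $m$ to the expected loss. Suppose that every rater evaluates $k$ items, so that $N=kn$, and that $m$ and all $n_j$ are at least $L$. For independent evaluations and fixed $\varepsilon$, the minimax loss has order $n+m$, and \texttt{Filter} attains it. For evaluations in $[0,1]$ with covariance at most $I$ and any $1/k\le\varepsilon\le1/4$, the minimax loss lies between constant multiples of $\varepsilon n+m$ and $\varepsilon n+mL$.

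\subsection{Comparison with weighted averages}

The usual iterative filters return an average with one weight per rater, as does any method that discards suspects and averages the rest. The first part of the next proposition shows that no choice of these weights is good enough. The second part covers the item-dependent weights $T_{ij}=c_j-d_i$ of~\cite{KVD}, where $d_i$ is the mean of $(E_{ij}-r_j)^2$ over the items of rater $i$.

\begin{prop}\label{prop_avg}
\textup{(1)} For $n$ and $m$ multiples of $6$, there is a rating matrix with the following property. Let $T\in\R^n$ be nonnegative and nonzero, and let $r_j=\sumi T_iE_{ij}/\sumi T_i$ wherever the denominator is positive. Then some trend has $\Loss(r)\ge nm/972$.

\textup{(2)} For every $m$ there are a rating matrix with $n=3\cdot2^{m-1}$ raters and a trend with the following property. Start from the plain average and iterate with weights $T_{ij}=g_j(d_i)\ge0$, where the $g_j$ are nonincreasing and each item has positive total weight. Then every iterate has $\Loss(r)\ge nm/324$.

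In both parts the trends are taken for $a_i=\theta=1$, so that \texttt{Filter} has loss at most $136\,n$.
\end{prop}

\begin{proof}
(1) Arrange three camps of $n/3$ raters in a cycle, and split each camp into two halves. For each camp and each half of the next camp, create $m/6$ items, evaluated $0$ by the whole camp and $1$ by that half. Each camp is unanimous on every item, so it is a trend. Take a camp of largest total weight and its heavier half, and let $H$ be the preceding camp. On the $m/6$ items that $H$ shares with this half, we have $\rho_j=0$, $r_j\ge1/3$, $n_j=n/2$ and $\mu_j=n/6$. This gives the bound.

(2) Let $H$ contain one rater for each vector of $\{0,1\}^m$, and add $2^{m-1}$ cheaters who give $1$ everywhere. Take $\rho_j=1/2$. On $H$ the columns $(E_{ij}-\rho_j)_i$ are orthogonal, have sum zero and have squared norm $n/6$, so $(H,\rho)$ is a trend.

The plain average is $2/3$ on every item. Suppose that all $r_j\ge1/2$. Then changing an evaluation from $0$ to $1$ does not increase $d_i$. So the cheaters have the largest weights, and they hold at least one third of the weight of each item. Pairing the honest raters who differ only on item $j$ shows that at least half of the honest weight votes $1$ on $j$. The next iterate thus has all $r_j\ge2/3$. Since $\mu_j=n/3$, the bound follows.
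\end{proof}

\section{Conclusion and Future Work}\label{sec_conc}

A coalition that captures part of a rating system need not ruin the rest. If the honest raters form an opinion trend, the total weighted error on the items where they lead is bounded by a constant times $a(B)+\theta$. This holds on every pattern and for coalitions of every size, and it is achieved by the unique solution of a convex problem. The change from earlier filters is that trust is used to correct each rater's evaluations, after which every item takes an unweighted vote.

Several questions remain. The main practical one is whether the semidefinite step can be replaced by one of nearly linear cost. For independent evaluations and a small fraction $\varepsilon$ of cheaters, our upper and lower bounds for the effect of the coalition differ by a factor $1/\varepsilon$. We do not know whether the weight $\mu_j^2/n_j$ can be increased for items close to a tie, or whether the logarithms in cases (b) and (c) of Theorem~\ref{thm_random} are needed. Case (b) also requires a known bound on the covariance.

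When the evaluations change over time, Theorem~\ref{thm_main} applies to each successive matrix. It does not cover reputations that can never be revised once published. That problem is studied in~\cite{KDXL} for complete patterns and a small fraction of cheaters, and it would be interesting to allow captured items there too.

\begin{thebibliography}{99}

\bibitem{Allouah} Y.~Allouah, R.~Guerraoui, L.-N.~Hoang and O.~Villemaud, Robust sparse voting, \emph{AISTATS}, 2024. arXiv:2202.08656.

\bibitem{BvH} A.~S.~Bandeira and R.~van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, \emph{Ann. Probab.} 44, 2016.

\bibitem{CSV} M.~Charikar, J.~Steinhardt and G.~Valiant, Learning from untrusted data, \emph{STOC}, 2017.

\bibitem{KVD} C.~de Kerchove and P.~Van Dooren, Iterative filtering for a dynamical reputation system, arXiv:0711.3964, 2007.

\bibitem{KVD2} C.~de Kerchove and P.~Van Dooren, Iterative filtering in reputation systems, \emph{SIAM J. Matrix Anal. Appl.} 31, 2010.

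\bibitem{DKKLMS} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra and A.~Stewart, Robust estimators in high dimensions without the computational intractability, \emph{FOCS}, 2016.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

\bibitem{HL} S.~B.~Hopkins and J.~Li, Mixture models, robustness, and sum of squares proofs, \emph{STOC}, 2018.

\bibitem{HR} L.~Hu and O.~Reingold, Robust mean estimation on highly incomplete data with arbitrary outliers, \emph{AISTATS}, 2021. arXiv:2008.08071.

\bibitem{KDXL} D.~M.~Kane, I.~Diakonikolas, H.~Xiao and S.~Liu, Online robust mean estimation, arXiv:2310.15932, 2023.

\bibitem{KKK} S.~Karmalkar, A.~Klivans and P.~Kothari, List-decodable linear regression, \emph{NeurIPS}, 2019.

\bibitem{Kelly} F.~Kelly, Charging and rate control for elastic traffic, \emph{European Trans. Telecommunications} 8, 1997.

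\bibitem{KSS} P.~Kothari, J.~Steinhardt and D.~Steurer, Robust moment estimation and improved clustering via sum of squares, \emph{STOC}, 2018.

\bibitem{LRV} K.~Lai, A.~Rao and S.~Vempala, Agnostic estimation of mean and covariance, \emph{FOCS}, 2016.

\bibitem{Laureti} P.~Laureti, L.~Moret, Y.-C.~Zhang and Y.-K.~Yu, Information filtering via iterative refinement, \emph{Europhys. Lett.} 75, 2006.

\bibitem{MO} Q.~Ma and A.~Olshevsky, Adversarial crowdsourcing through robust rank-one matrix completion, \emph{NeurIPS}, 2020.

\bibitem{Nash} J.~Nash, The bargaining problem, \emph{Econometrica} 18, 1950.

\bibitem{RY} P.~Raghavendra and M.~Yau, List decodable learning via sum of squares, \emph{SODA}, 2020. arXiv:1905.04660.

\bibitem{Rezvani} M.~Rezvani, A.~Ignjatovic, E.~Bertino and S.~Jha, Secure data aggregation technique for wireless sensor networks in the presence of collusion attacks, \emph{IEEE Trans. Dependable Secure Comput.} 12, 2015.

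\bibitem{SVC} J.~Steinhardt, G.~Valiant and M.~Charikar, Avoiding imposters and delinquents: adversarial crowdsourcing and peer prediction, \emph{NIPS}, 2016. arXiv:1606.05374.

\bibitem{Tropp} J.~A.~Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12, 2012.

\bibitem{ZF} R.~Zhao and R.~M.~Freund, Analysis of the Frank--Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier, \emph{Math. Program.} 199, 2023.

\end{thebibliography}

\end{document}
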